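# Tail allocations, condensation and Jordan's centroid in a tree-structured Markov random field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk allocations have been proposed as centrality indices for a family of tree-structured Markov random fields (MRFs) with identical Poisson marginals. We ask which feature of the tree they measure when the aggregate loss is large. First, on a fixed tree and for any dependence parameters in $(0,1)$, contributions to the TVaR and conditional mean allocations eventually respect Jordan's branch-weight ranking. If the tree has a single centroid, the strict rankings that the dependence parameters can produce in the supermodular sense are exactly the refinements of Jordan's. Second, we take a uniformly random labelled tree on $d\to\infty$ vertices, with a fixed mean and a fixed common dependence parameter, and a loss level $k$ exceeding the expected loss by at least a fixed factor. Nearly all the capital goes to $o(d)$ vertices if and only if $k$ is superlinear and subexponential in $d$. At $k=d^{\gamma}$, $\gamma>1$, it goes to $d^{o(1)}$ peripheral vertices and obeys a rank-size law of exponent $\gamma$. At exponential levels it spreads out again, and the centroid pays the most.

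## 1 Introduction

When losses propagate through a network, the capital held against them must be divided among its members. Every such division ranks the members, and so acts as a centrality index. Côté et al. (2024) develop this idea for the family $\mathbb{MPMRF}$ of tree-structured MRFs introduced in Côté et al. (2025). All marginals in this family are equal, so differences between allocations come from the tree and the dependence parameters alone.

Côté et al. (2024) order vertices by the strength of their dependence with the aggregate loss, and identify the covariance allocation with a known closeness index. For contributions to the Tail-Value-at-Risk (TVaR) they obtain no such identification, and argue on typological grounds that these are closeness indices too. This leads us to two questions.

> (Q1) Which rankings of the vertices does a tree allow when its dependence parameters are free?
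>
> (Q2) On a typical large tree, which vertices pay for a large loss?

The answer to (Q1) is given by the branch weight of Jordan (1869). No choice of parameters reverses one of its strict comparisons, and on a tree with a single centroid its ties can be broken at will. One might then expect capital to drift steadily toward the centroid as the loss grows. The answer to (Q2) shows otherwise. Capital is first spread over the tree, then collapses onto a few peripheral vertices, and finally spreads out again with its peak at the centroid.

The closest work on allocations is that of Cossette et al. (2024), who compute them for risk models built on $\mathbb{MPMRF}$ and study growing trees, and of Denuit and Robert (2020), who study conditional mean allocations of large losses for independent risks. In network theory, Benzi and Klymko (2015) find the limiting rankings of walk-based indices, Martin et al. (2014) describe the localization of eigenvector centrality, and Riveros et al. (2021) ask which indices single out a root in a tree. To our knowledge, neither (Q1) nor (Q2) has been considered.

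Our treatment of random trees borrows two ideas. Writing the logarithm of a subtree count as an additive functional comes from Wagner (2015) and Janson (2016); see also Cai and Janson (2018). Locating a threshold through the double root of a Lambert-type equation comes from parking on random trees (Goldschmidt and Przykucki, 2019; Contat, 2022).

Section 2 sets up the model. Sections 3 and 4 answer (Q1) and (Q2). The longer proofs are in the appendices.

## 2 Tree-structured Poisson MRFs and their tail allocations

Let $\mathcal T=(\mathcal V,\mathcal E)$ be a tree on $\mathcal V=\{1,\dots,d\}$, $d\ge2$. Fix $\lambda>0$ and $\boldsymbol\alpha\in(0,1)^{\mathcal E}$, and put $q_e=1-\alpha_e$. A *subtree* is a nonempty connected set $S\subseteq\mathcal V$, and $\partial S$ is the set of edges with exactly one end in $S$. By Proposition 2.7 of Cossette et al. (2024), $\boldsymbol N\sim\mathrm{MPMRF}(\lambda,\boldsymbol\alpha,\mathcal T)$ can be written as
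$$
N_v=\sum_{S\ni v}Y_S,\qquad Y_S\sim\mathrm{Poisson}(\lambda\beta_S),\qquad \beta_S=\prod_{e\subseteq S}\alpha_e\prod_{e\in\partial S}q_e, \tag{1}
$$
with independent $Y_S$ indexed by subtrees. The reader may take (1) as the definition. The aggregate loss is $M=\sum_vN_v$.

Keep each edge $e$ independently with probability $\alpha_e$. The component of $v$ then equals $S\ni v$ with probability $\beta_S$. Let $H_v$ be its size and $\eta_v(t)=\mathrm E[t^{H_v}]$.

Following Côté et al. (2024), $N_v$ is *less contributing* than $N_w$ if $(N_v,M)\preceq_{sm}(N_w,M)$ in the supermodular order. Their Theorem 2 states that this holds whenever $H_v\preceq_{st}H_w$ in the usual stochastic order. We say *strictly* less contributing if the two pairs also differ in distribution.

**Definition 1.** A *tail allocation at level* $k\in\mathbb N$ is
$$
\mathcal C_v=\frac{\mathrm E[N_v\,\omega(M-k)]}{\mathrm E[\omega(M-k)]},\qquad v\in\mathcal V,
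$$
where $\omega=\mathbb 1_{\{0\}}$, or $\omega=\xi\mathbb 1_{\{0\}}+\mathbb 1_{(0,\infty)}$ with $\xi\in[0,1]$. The *share* of $v$ is $\mathcal C_v/\sum_u\mathcal C_u$.

The first choice gives $\mathrm E[N_v\mid M=k]$, the rule of Denuit and Dhaene (2012). The second covers the Euler contribution to $\mathrm{TVaR}_\kappa(M)$ for every $\kappa$ with $\mathrm{VaR}_\kappa(M)=k$.

The Poisson identity $\mathrm E[Y_Sf(M)]=\lambda\beta_S\mathrm E[f(M+|S|)]$ gives
$$
\mathcal C_v=\lambda\sum_{S\ni v}\beta_S\,g(|S|)=\lambda\mathrm E[g(H_v)],\qquad g(j)=\frac{\mathrm E[\omega(M+j-k)]}{\mathrm E[\omega(M-k)]}. \tag{2}
$$
It also gives $\mathrm E[N_vt^M]/\mathrm E[t^M]=\lambda\eta_v(t)$. This is the Esscher allocation with parameter $\log t$ (see Furman and Zitikis, 2008), and its total is
$$
K(t)=\lambda\sum_v\eta_v(t)=\lambda\sum_S|S|\beta_St^{|S|}. \tag{3}
$$

For $k>\lambda d$, let $\hat t>1$ solve $K(\hat t)=k$, and put
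$$
\nu_j=\lambda\hat t^{\,j}\sum_{|S|=j}\beta_S,\qquad \sigma^2=\sum_jj^2\nu_j,\qquad L=\sigma^{-2}\sum_jj^3\nu_j .
$$
Then $k\le\sigma^2\le dk$ and $1\le L\le d$. Let $\nu_*$ be the largest of $\nu_1$ and the numbers $\min(\nu_{j-1},\nu_j)$, $j\ge2$.

**Lemma 1.** *We have*
$$
\nu_*\ge \frac{k\,\min_eq_e}{d^3\,\hat t}. \tag{4}
$$
*Along any sequence of models and tail allocations with $k\to\infty$, $\liminf\hat t>1$ and $\nu_*/(L^2\log\sigma)\to\infty$,*
$$
\sup_{j\ge0}\big|\hat t^{-j}g(j)-e^{-j^2/(2\sigma^2)}\big|\to0 .
$$

*Proof.* See Appendix A. ∎

## 3 Centrality: a tail perspective

**Definition 2.** The *Jordan index* $n_v$ is $d$ minus the size of the largest component of $\mathcal T-v$. A vertex maximizing it is a *centroid*.

A tree has one centroid or two adjacent ones. If it is rooted at a centroid $c$, then for $v\ne c$ the index $n_v$ counts $v$ and its descendants. Moreover $n_v\le d/2\le n_c$, and $n_v=d/2$ only for a second centroid.

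**Example 1.** Attach leaves $6$ and $7$ to the last vertex of the path $1,2,3,4,5$. The Jordan indices are $(1,2,3,4,3,1,1)$. With $\lambda=1$ and all $\alpha_e=1/2$, we have $\mathrm{Cov}(N_5,M)=47/16>46/16=\mathrm{Cov}(N_4,M)$. The next theorem shows that vertex $4$ nevertheless pays more in the far tail. It also shows that exactly $12$ of the $5040$ strict rankings are attainable.

**Theorem 1.** *Fix $\mathcal T$ and $\lambda$.*

*(a) Fix $\boldsymbol\alpha$ and suppose $n_v<n_w$. There is a constant $a>0$ such that $\mathcal C_w-\mathcal C_v\sim a\,k^{1-n_v/d}$ as $k\to\infty$.*

*(b) If $N_v$ is less contributing than $N_w$ for some $\boldsymbol\alpha$, then $n_v\le n_w$.*

*(c) Suppose $\mathcal T$ has a single centroid, and list its vertices in any order with $n_{v_1}\le\dots\le n_{v_d}$. For some $\boldsymbol\alpha$, $N_{v_i}$ is strictly less contributing than $N_{v_j}$ whenever $i<j$.*

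*Proof.* (a) We have $k\sim\lambda d\beta_{\mathcal V}\hat t^{\,d}$. By (4), Lemma 1 applies, so $g(j)\sim\hat t^{\,j}$ for $j\le d$.

The vertex $w$ lies in a largest component $S$ of $\mathcal T-v$. Otherwise the component of $v$ in $\mathcal T-w$ would be larger still, giving $n_w<n_v$. Thus $S$, of size $d-n_v$, is the unique largest subtree containing $w$ but not $v$. Subtrees containing $v$ but not $w$ have at most $d-n_w$ vertices. By (2), $\mathcal C_w-\mathcal C_v\sim\lambda\beta_S\hat t^{\,d-n_v}$.

(b) For nondecreasing $\omega$, the function $(y,m)\mapsto y\,\omega(m-k)$ is supermodular. Hence $\mathcal C_v\le\mathcal C_w$ at every level, and (a) excludes $n_v>n_w$.

(c) Root the tree at $c=v_d$, so that descendants precede their ancestors in the list. Identify each edge with its lower end. Set
$$
q_v=\varepsilon^{\,n_v+\delta_v}\quad(v\neq c),\qquad \delta_{v_i}=2^{i-d}.
$$
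As $\varepsilon\downarrow0$, $\beta_S\sim\varepsilon^{m(S)+\delta(S)}$, where $m(S)=\sum_{j\in\partial S}n_j$ and $\delta(S)=\sum_{j\in\partial S}\delta_j<1$. If $u$ is the top vertex of $S$, counting the descendants of $u$ outside $S$ gives
$$
m(S)=2n_u-|S|\quad(u\ne c),\qquad m(S)=d-|S|\quad(u=c).
$$

Let $v$ precede $w$, so that $n_v<d/2$. For $h\geq 1$,
$$
\Pr(H_v\le h)-\Pr(H_w\le h)=\sum_{S\ni v,\ S\not\ni w,\ |S|\le h}\beta_S\;-\sum_{S\ni w,\ S\not\ni v,\ |S|\le h}\beta_S .
$$
If $h\ge d-n_v$, the size restrictions are void. Both sums then equal the probability that $v$ and $w$ lie in different components.

If $h<d-n_v$, choose $S_0$ with top $v$ and $\min(h,n_v)$ vertices. It occurs in the first sum, and $m(S_0)=\max(2n_v-h,n_v)$. Let $S$, with top $u$, occur in the second sum.

- If $u=c$, then $m(S)\ge d-h\ge m(S_0)+1$.
- If $u\ne c$, then $u$ comes after $v$, so $m(S)\ge\max(2n_u-h,n_u)\ge m(S_0)$. Also $\delta(S)\ge\delta_u>\delta(S_0)$, because no element of $\partial S_0$ comes after $v$.

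In both cases $\beta_S=o(\beta_{S_0})$. For small $\varepsilon$, therefore, $H_v\preceq_{st}H_w$ for all such pairs, with strict inequality at $h=1$. So $N_v$ is less contributing than $N_w$. The comparison is strict because the law of $(N_v,M)$ determines $\eta_v$. ∎

With two centroids, the construction gives every comparison except the one between the centroids, which cannot always be prescribed. On the path $1,2,3,4$, the list $(1,4,3,2)$ forces $q_{(1,2)}=q_{(3,4)}$, as one sees by comparing $\mathrm E[N_v\mathbb 1_{\{M\le1\}}]$. Symmetry then rules out strictness.

## 4 Allocations on a typical tree

Theorem 1 fixes the tree before letting the loss grow. We now let both grow. From here on, $\mathcal T$ is uniform among the $d^{d-2}$ trees on $\mathcal V$, and $d\to\infty$. The mean $\lambda$ and a common parameter $\alpha_e=\alpha=1-q$ are fixed, and the level $k=k_d$ is deterministic.

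Allocations are computed given the tree. We write $\mathbb P$ and $\mathbb E$ for the randomness of trees. The symbols $o(\cdot)$ and $O(\cdot)$ are meant in probability, and *w.h.p.* means with probability tending to one.

**Definition 3.** The allocation is *condensed* if, for some sequence $m_d=o(d)$, the $m_d$ largest shares sum to $1-o(1)$. It is *spread* if, for every such sequence, they sum to $o(1)$.

**Theorem 2.** *Assume $\liminf k/d>\lambda$. The tail allocation is condensed if and only if $k/d\to\infty$ and $(\log k)/d\to0$.*

The next result locates the capital. Let $\mathcal C_{(1)}\ge\dots\ge\mathcal C_{(d)}$ be the ordered allocations. The *rank-size law of exponent* $\gamma$ is the statement
$$
\mathcal C_{(\lceil d^r\rceil)}=d^{\,\gamma(1-r)+o(1)}\quad\text{for every }r\in[0,1). \tag{5}
$$

**Theorem 3.**

*(a) Let $k/d\to x\in(\lambda,\infty)$. The allocation is spread, and (5) holds for some $\gamma\in(0,1)$ depending only on $x/\lambda$ and $\alpha$. Every vertex of largest share has $n_v=d^{o(1)}$.*

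*(b) Let $\log k/\log d\to\gamma\in(1,\infty)$. Then (5) holds with this $\gamma$. Some set of $d^{o(1)}$ vertices, all with $n_v=d^{o(1)}$, contains the vertices of largest share and has total share $1-o(1)$.*

*(c) Let $(\log k)/d\to\mu\in(0,\infty)$. No share exceeds $(1+\mu^{-1}\log(1/\alpha)+o(1))/d$. W.h.p. there is a single centroid $c$, and $\mathcal C_v$ decreases strictly along every path leaving it. Uniformly over $v\ne c$ with $n_v\ge(\log d)^2$,*
$$
-\log\left(1-\mathcal C_v/\mathcal C_c\right)=(\mu+o(1))\,n_v .
$$

In (a) and (b), the vertex that pays the most is peripheral: deleting it cuts off only $d^{o(1)}$ vertices. In (c), the allocation recovers the Jordan index itself. The exponents in (b) and (c) depend on neither $\lambda$ nor $\alpha$.

The three regimes correspond to three ranges of $\hat t$.

**Proposition 1.** *Let $t_1=e^{-q}/\alpha$. There are a number $t_2\in(t_1,1/(1-q^2))$ and continuous increasing bijections*
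$$
x:(1,t_1)\to(\lambda,\infty),\qquad\gamma:(1,t_2)\to(0,\infty),\qquad\mu:(t_2,\infty)\to(0,\infty),
$$
*with $\gamma(t_1)=1$, such that*
$$
K(t)=\begin{cases}(x(t)+o(1))\,d,&1<t<t_1,\\ d^{\,\gamma(t)+o(1)},&t_1<t<t_2,\\ e^{(\mu(t)+o(1))d},&t>t_2.\end{cases}
$$

Proposition 1 is proved in Appendix B, and Theorems 2 and 3 in Appendix C. The levels in these theorems are large deviations, far beyond regulatory confidence levels. The same behavior occurs, however, at a fixed degree of risk aversion.

**Corollary 1.** *The Esscher allocation $\lambda\eta_v(t)$ satisfies the conclusions of Theorem 3(a), (b) and (c) for $t$ in $(1,t_1)$, $(t_1,t_2)$ and $(t_2,\infty)$ respectively, with $\gamma=\gamma(t)$ and $\mu=\mu(t)$.*

*Proof.* Take $g(j)=t^j$, $\hat t=t$ and $k=K(t)$ in the proof of Theorem 3. ∎

**Example 2.** For $\alpha=1/2$, capital condenses once the Esscher parameter passes $\log t_1\approx0.193$. It has spread out again before the parameter reaches $\log(4/3)\approx0.288$.

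## 5 Conclusion

Jordan's index is the constraint that the tree places on the contribution order, and tail allocations reveal it. On a uniformly random tree they do so at exponential levels, whereas at linear and polynomial levels a peripheral vertex pays the most. Between the polynomial and exponential scales, Theorem 2 shows that capital remains condensed, but we have not located the vertex that pays the most. That question remains open, as does the extension of Section 4 to other random trees and to unequal dependence parameters.

## Appendix A. Proof of Lemma 1

Removing a leaf from a subtree $S$ with $|S|\ge2$ gives a subtree $S'$ with $\beta_{S'}\ge\beta_S\min_e q_e$. Each $S'$ arises from at most $d$ subtrees, so $\nu_{j-1}\ge\nu_j\min_eq_e/(d\hat t)$. Since $\sum_jj\nu_j=k$, some $\nu_j$ is at least $k/d^2$. This proves (4).

The pmf $\tilde p(n)=\hat t^{\,n}\Pr(M=n)/\mathrm E[\hat t^{M}]$ has characteristic function $e^{\chi(y)}$, where $\chi(y)=\sum_j\nu_j(e^{\mathrm ijy}-1)$. For $|y|\le1/L$,
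$$
|\chi(y)-\mathrm iky+\sigma^2y^2/2|\le L\sigma^2|y|^3/6\le\sigma^2y^2/6 .
$$
The triangle inequality on the unit circle gives
$$
1-\cos y\le2(1-\cos (j-1)y)+2(1-\cos jy).
$$
Hence, for $1/L\le|y|\le\pi$,
$$
|e^{\chi(y)}|\le e^{-\nu_*(1-\cos y)/2}\le e^{-\nu_*/(\pi L)^2}=o(1/\sigma).
$$
Also $L=o(\sigma)$, since $\nu_*\le\sigma^2$ and $\sigma\to\infty$. Fourier inversion and dominated convergence now give
$$
\sqrt{2\pi}\,\sigma\,\tilde p(k+m)=e^{-m^2/(2\sigma^2)}+o(1)\quad\text{uniformly in }m\in\mathbb Z .
$$
Finally,
$$
\hat t^{-j}g(j)=\frac{\sum_{i\ge0}\omega(i)\hat t^{-i}\,\tilde p(k+i-j)}{\sum_{i\ge0}\omega(i)\hat t^{-i}\,\tilde p(k+i)} .
$$
The probability weights proportional to $\omega(i)\hat t^{-i}$ have mean at most $\hat t/(\hat t-1)$, which is bounded. As $z\mapsto e^{-z^2/2}$ is Lipschitz, the claim follows. ∎

## Appendix B. Proof of Proposition 1

Let $\tau$ be a Galton–Watson tree with Poisson(1) offspring, and $\tau_n$ the same tree conditioned on having $n$ vertices. Then
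$$
p_n=\mathbb P(|\tau|=n)=e^{-n}n^{n-1}/n!\asymp n^{-3/2}.
$$
Up to isomorphism, $\tau_n$ is a uniform labelled tree with a uniform root. The *fringe subtree* $T^v$ of a rooted tree $T$ consists of $v$ and its descendants. We use three standard facts; see Janson (2012) for background.

**(F1)** The subtrees hanging from the root of $\tau$ form a Poisson process whose intensity is the law of $\tau$. Consider the vertices at depth $h$ for which deleting the edges of the path from the root leaves the rooted trees $T_0,\dots,T_h$, in this order and up to isomorphism. By Mecke's formula, their expected number is $\prod_i\mathbb P(\tau\cong T_i)$.

**(F2)** The depth-first offspring sequence of $\tau_n$ is a cyclic shift of $n$ independent Poisson(1) variables conditioned on having sum $n-1$. The conditioning event has probability of order $n^{-1/2}$.

**(F3)** For bounded $f$ and $\varepsilon>0$, the probability that $|n^{-1}\sum_vf(\tau_n^v)-\mathbb Ef(\tau)|>\varepsilon$ decays exponentially in $n$. The convergence is due to Aldous (1991). The rate for the indicator of one tree is Proposition 7 of Contat (2022). It extends to bounded $f$ by restricting to a finite set of trees of probability close to one.

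For a finite rooted tree $T$ and $t\ge1$, let $B(T)$ be the value of $\eta(t)$ at its root. Put $D=\alpha B$ and $F=q+D$. Then $D\ge\alpha$ and $1\le F\le B$. If $T_1,T_2,\dots$ hang from the root, then
$$
D(T)=\alpha t\prod_iF(T_i). \tag{6}
$$
Telescoping gives $\log F(T)=\sum_v\log\big(\alpha tF(T^v)/D(T^v)\big)$, and the summands are bounded. Write $B,D,F$ for their values at $\tau$, and set $\mu(t)=\log(\alpha t)+\mathbb E\log(F/D)$. By (F3),
$$
\mathbb P\big(|\log B(\tau_n)-\mu(t)n|>\varepsilon n\big)\ \text{ decays exponentially in }n. \tag{7}
$$

Thus $\mu$ inherits from $\log B$ that it is nondecreasing, convex in $\log t$, and zero at $t=1$. It is continuous by bounded convergence, and $\mu(t)\ge\log(\alpha t)$. Define $t_2=\max\{t\ge1:\mu(t)=0\}$. Then $\mu$ is an increasing bijection from $(t_2,\infty)$ onto $(0,\infty)$.

Put $\phi(s)=\mathbb E D^s$ and $s_*(t)=\sup\{s\ge0:\phi(s)<\infty\}$. Let $W(y)=\sum_{n\ge1}n^{n-1}y^n/n!$, which solves $W=ye^W$. It increases from $0$ to $1$ on $[0,1/e]$ and is infinite beyond.

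**Lemma 2.**

*(a) For $1<t<t_2$, we have $0<s_*<\infty$, and $\phi<1$ on $(0,s_*)$.*

*(b) At $t=t_2$, we have $s_*=0$ and $\mathbb E\log D=0$.*

*(c) We have $\phi(1)=W(\alpha te^{-\alpha})$, which is finite exactly when $t\le t_1$. Moreover $1<t_1<t_2<1/(1-q^2)$.*

*Proof.* Let $t>1$, and define
$$
\psi(s)=s\log(\alpha t)+\mathbb E[F^s-D^s],\quad U(z)=\mathbb E[D^sz^{|\tau|}],\quad R(z)=\mathbb E[(F^s-D^s)z^{|\tau|}].
$$
By (6),
$$
U=z(\alpha t)^se^{U+R-1}. \tag{8}
$$
Taking $z=1$ gives
$$
\log\phi(s)-\phi(s)+1=\psi(s)\quad\text{whenever }\phi(s)<\infty, \tag{9}
$$
in particular for all $s\le0$. For $s\ge0$, (8) says that $U=W(z(\alpha t)^se^{R-1})$ as power series with nonnegative coefficients. Therefore
$$
\phi(s)=W(e^{\psi(s)-1})\in(0,1]\cup\{\infty\},\qquad s\ge0. \tag{10}
$$
Strict convexity and $\phi(0)=1$ give $\phi<1$ on $(0,s_*)$. Stars show that $D$ is unbounded, so $\phi(s)>1$ for large $s$, and hence $s_*<\infty$. Since $\psi(1)=\log(\alpha t)+q$, (10) also gives the formula for $\phi(1)$.

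Next, $F^s-D^s=\int_D^Fsy^{s-1}\,\mathrm dy$ is an integral over an interval of length $q$ inside $[\alpha,\infty)$. For $|s|\le1/2$, the integrand and each of its $s$-derivatives are bounded there. So $\psi$ is smooth in $s\in(-1/2,1/2)$ and continuous in $t$, with $\psi(0)=0$ and $\psi'(0)=\mu(t)$.

Let $J=\{t>1:s_*(t)>0\}$. By (9) and (10), $t\in J$ exactly when $\psi(s)<0$ for some $s\in(0,1/2)$. Hence $J$ is open. On $J$ we have $\mu(t)=\psi'(0)\le0$, so $J\subseteq(1,t_2)$. Also $t_1>1$ and $t_1\in J$, so $t_1<t_2$.

Now let $1<t\le t_2$ and $m(t)=\mathbb E\log D\in(-\infty,\infty]$. As $s\uparrow0$, we have $\phi(s)\to1$, and $(\phi(s)-1)/s\to m(t)$ by monotone convergence. Since $\psi'(0)=0$, dividing (9) by $s^2$ shows that $m(t)$ is finite and
$$
m(t)^2=-\psi''(0).
$$
Thus $m(t)\ne0$ implies $t\in J$. As $t_2\notin J$, we obtain $m(t_2)=0$. As $m$ is strictly increasing, $J=(1,t_2)$.

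Finally, (6) and Jensen's inequality at $t_2$ give
$$
0=\log(\alpha t_2)+\mathbb E\log(q+e^{\log D})>\log(\alpha t_2)+\log(1+q),
$$
which is the upper bound on $t_2$. ∎

**Lemma 3.** *Let $1<t<t_2$ and $0<s<s_*$. There is a constant $C$ such that, for all $d\ge2$ and $m\ge1$,*
$$
\mathbb E\sum_{v:\,n_v\ge m}\eta_v(t)^s\le C\,d\,m^{-1/2}.
$$

*Proof.* Write $U_n,R_n$ for the coefficients of $U,R$. We first show $U_n=O(n^{-3/2})$, by induction on $\lceil s\rceil$.

If $s\le1$, then $F^s-D^s\le1$. If $s>1$, then $F^s-D^s\le s(D/\alpha)^{s-1}$, and the induction hypothesis applies. In both cases $R_n=O(n^{-3/2})$. Differentiating (8) gives
$$
zU'=V\cdot(1+zR'),\qquad V=U/(1-U).
$$
The coefficients $V_n$ are nonnegative and summable, because $U(1)<1$. Those of $1+zR'$ are $O((n+1)^{-1/2})$. So $nU_n$ is bounded, and $zV'=zU'(1-U)^{-2}$ shows that $nV_n$ is bounded too. Splitting the convolution at $n/2$ now gives $nU_n=O(n^{-1/2})$.

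Suppose the root of a $d$-vertex tree has Jordan index at least $m$. The sizes of its hanging subtrees are then at most $d-m$, and they sum to $d-1$. By (F1) and (6),
$$
\mathbb E\big[D^s;\ |\tau|=d,\ n_{\rm root}\ge m\big]\le\sum_{j\le d-m}\frac{j}{d-1}(U_j+R_j)\,U_{d-j}\le \frac Cd\sum_{j\le d-m}j^{-1/2}(d-j)^{-3/2}.
$$
The right side is $O(d^{-3/2}m^{-1/2})$. Multiplying by $d/(\alpha^sp_d)$ proves the lemma. ∎

**Lemma 4.** *Let $1<t<t_2$, $a>0$, $r\ge0$ and $as_*+r<1$. W.h.p. at least $d^r$ vertices have $\eta_v(t)\ge d^a$.*

*Proof.* Choose $s>s_*$ with $as+r<1$. Since $\phi(s)=\infty$, there is a finite set $\mathcal F$ of rooted trees with $\mathbb E[D^s;\tau\in\mathcal F]>1$. At exponent $0$ this expectation is below $1$, so it equals $1$ at some $s'\in(0,s)$. Hence $Q(T)=D(T)^{s'}\mathbb P(\tau\cong T)$ is a probability on $\mathcal F$. By convexity, $b=\mathrm E_Q\log D>0$. Fix $\varepsilon>0$ with $s'(b+\varepsilon)<s(b-\varepsilon)$.

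Call $(T_1,\dots,T_\ell)\in\mathcal F^\ell$ *good* if $|\sum_i\log D(T_i)-b\ell|\le\varepsilon\ell$. The law of large numbers under $Q$ gives, for large $\ell$,
$$
\sum_{\rm good}\prod_i\mathbb P(\tau\cong T_i)\ge\tfrac12e^{-s'(b+\varepsilon)\ell}.
$$
Join the roots of a good sequence into a path, rooted at the first. By (6), the resulting tree has $D\ge\prod_iD(T_i)\ge e^{(b-\varepsilon)\ell}$. It has at most $h\ell$ vertices, where $h$ is the largest size in $\mathcal F$, so it has at most $h\ell$ such decompositions. Take $\ell=\lceil a\log d/(b-\varepsilon)\rceil$. By (F1), for large $d$,
$$
\mathbb P(|\tau|\le h\ell,\ D\ge d^a)\ge\frac{e^{-s'(b+\varepsilon)\ell}}{2h\ell}\ge d^{-as}.
$$

Cut the $d$ independent variables in (F2) into blocks of length $h\ell$. Each block independently begins with the offspring sequence of such a tree with probability at least $d^{-as}$. By Chernoff's bound, at least $d^r+1$ blocks do so, except with probability $o(d^{-1/2})$. This survives the conditioning, and the cyclic shift breaks at most one block. Each remaining occurrence is a fringe subtree, whose root $v$ has $\eta_v(t)\ge D(\tau_d^v)\ge d^a$. ∎

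*Proof of Proposition 1.* Put $\gamma(t)=1/s_*(t)$ for $1<t<t_2$. Lemma 3 with Markov's inequality, together with Lemma 4, shows that
$$
\text{the }\lceil d^r\rceil\text{-th largest }\eta_v(t)\text{ equals }d^{\,\gamma(t)(1-r)+o(1)},\qquad 0\le r<1. \tag{11}
$$
In particular, $\gamma$ is the limit of $\log\max_v\eta_v/\log d$, which is convex in $\log t$ and zero at $t=1$. Being positive, $\gamma$ is therefore continuous and strictly increasing, with $\gamma(1+)=0$. Lemma 2(c) gives $\gamma\le1$ up to $t_1$ and $\gamma\ge1$ beyond, so $\gamma(t_1)=1$.

If $\gamma$ were bounded, some $s>0$ would satisfy $\phi(s)\le1$ for all $t<t_2$. By monotone convergence this would hold at $t_2$, contradicting Lemma 2(b). So $\gamma$ maps onto $(0,\infty)$.

For $t>t_2$, the estimate of $K$ follows from (7) and a union bound over the $d$ roots.

For $t_1<t<t_2$, the lower bound follows from (11). The upper bound follows from Lemma 3, because $(\sum_v\eta_v)^s\le\sum_v\eta_v^s$ for $s<s_*<1$.

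For $1<t<t'<t_1$, the subtrees with more than $h$ vertices contribute at most $(t/t')^hK(t')$ to (3), and $\mathbb EK(t')=O(d)$ by Lemma 3. Group the other subtrees by their top vertex. Apart from the missing factor $q$ at the root, each group contributes a bounded function of the fringe subtree. Applying (F3) and letting $h\to\infty$ gives
$$
\frac{K(t)}d\to\lambda q\,t\,\frac{\mathrm d}{\mathrm dt}\mathbb EB=\frac{\lambda q}{\alpha}\cdot\frac{W(\alpha te^{-\alpha})}{1-W(\alpha te^{-\alpha})}=:x(t).
$$
This function increases continuously from $\lambda$ to $\infty$ on $(1,t_1)$. ∎

## Appendix C. Proofs of Theorems 2 and 3

We first show that $\liminf k/d>\lambda$ implies
$$
\mathcal C_v=(1+o(1))\lambda\eta_v(\hat t)\ \text{ uniformly in }v,\qquad\text{hence}\qquad\sum_v\mathcal C_v=(1+o(1))k. \tag{12}
$$
By Proposition 1, $\hat t$ is w.h.p. bounded away from $1$. By passing to subsequences, it suffices to treat two cases.

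Suppose $k>d^{10}$. The term $S=\mathcal V$ in (3) gives
$$
\hat t\le\alpha^{-1}\big(k/(\lambda d)\big)^{1/d}. \tag{13}
$$
With (4) and $L\le d$, this verifies the hypothesis of Lemma 1. Since $d=o(\sigma)$, we get $g(j)=(1+o(1))\hat t^{\,j}$ uniformly in $j\le d$, and (12) follows from (2).

Suppose $k\le d^{10}$. Choose $t'<t''<t_2$ with $\gamma(t')>10$. W.h.p. $\hat t<t'$, and for $h=C\log d$ with $C$ large,
$$
\sum_{j>h}j\nu_j=\lambda\sum_v\mathrm E[\hat t^{H_v};H_v>h]\le(t'/t'')^hK(t'')\le d^{-2}.
$$
Hence $L\le h+1$. Jensen's inequality gives $\nu_1\ge\lambda\sum_vq^{\deg v}\ge\lambda dq^2$, so Lemma 1 applies. It yields $g(j)=(1+o(1))\hat t^{\,j}$ for $j\le h$, and $g(j)\le2\hat t^{\,j}$ for all $j$. Since $\eta_v\ge1$, (12) follows again.

Next we bound the shares. Let $v$ maximize $\eta_v=\eta_v(\hat t)$, so that $\eta_v\ge k/(\lambda d)$. By (3) and Jensen's inequality,
$$
k\ge\lambda\mathrm E[H_v\hat t^{H_v}]\ge\lambda\eta_v\log\eta_v/\log\hat t .
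$$
By (12) and (13), every share is therefore at most
$$
(1+o(1))\left(\frac1d+\frac{\log(1/\alpha)}{\log(k/(\lambda d))}\right). \tag{14}
$$

*Proof of Theorem 3.* Let $t$ solve $x(t)=x$, $\gamma(t)=\gamma$ or $\mu(t)=\mu$, according to the case. Since $K$ is increasing, Proposition 1 gives $\hat t\to t$. For fixed $t_-<t<t_+$, we thus have w.h.p. $\eta_v(t_-)\le\eta_v(\hat t)\le\eta_v(t_+)$ for all $v$.

*Parts (a) and (b).* Put $\gamma=\gamma(t)$. The law (5) follows from (11), (12) and the continuity of $\gamma(\cdot)$. In the same way, Lemma 3 gives
$$
\sum_{v:\,n_v\ge d^{\varepsilon}}\mathcal C_v^s=O(d^{1-\varepsilon/2}),\qquad 0<s<1/\gamma,\quad \varepsilon\ge0. \tag{15}
$$
For small $\varepsilon>0$, let $\mathcal W=\{v:\mathcal C_v\ge d^{\gamma(1-\varepsilon)}\}$. By (5), it contains w.h.p. every vertex of largest share. By (15) with $s$ near $1/\gamma$, w.h.p. $|\mathcal W|\le d^{2\varepsilon}$ and $n_v<d^{3\varepsilon}$ on $\mathcal W$.

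In (a), $\gamma<1$, so we may take $s>1$. By Hölder's inequality, the $m_d$ largest allocations sum to $O(m_d^{1-1/s}d^{1/s})$. This is $o(k)$ when $m_d=o(d)$.

In (b), $s<1$, and (15) gives
$$
\sum_{v\notin\mathcal W}\mathcal C_v=O\big(d^{\,1+\gamma(1-\varepsilon)(1-s)}\big).
$$
As $s\uparrow1/\gamma$, the exponent tends to $\gamma-\varepsilon(\gamma-1)<\gamma$, so the sum is $o(k)$. Letting $\varepsilon\to0$ slowly completes both parts.

*Part (c).* The bound on the shares is (14). A *branch* is a component left by deleting one edge, rooted at its end of that edge. Given the edge and the two vertex sets, the two branches are independent uniform trees. By Cayley's formula, the expected number of branches of size $j$ is $dp_jp_{d-j}/p_d$.

Root $\mathcal T$ at a centroid $c$, and suppose its largest hanging subtree has size $j$. Within the complementary branch, $c$ has Jordan index at least $d-2j$. Since $\eta_v\ge1$, Lemma 3 bounds the probability of this by $C(d-2j+1)^{-1/2}$. Hence, for $0<\delta<1/4$,
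$$
\mathbb P\Big(\max_{v\ne c}n_v>(\tfrac12-\delta)d\Big)\le Cd^{-1/2}\sum_{0\le i\le2\delta d}(i+1)^{-1/2}\le C'\sqrt\delta+o(1).
$$
We work outside this event, so the centroid is unique.

Fix $0<\varepsilon<\mu\delta$. Apply (7) at $t_\pm$ close to $t$, with a union bound over the $2(d-1)$ branches. W.h.p. every branch of size $n\ge(\log d)^2$ satisfies $|\log B-\mu n|\le\varepsilon n$ at $\hat t$. Smaller branches have $\log B=o(d)$.

Let $v\ne c$ have parent $u$. Delete their edge, and let $A_v$ and $B_v$ be the values of $B$ at $\hat t$ on the branches of $u$ and $v$. The estimates above give $B_v/A_v\to0$ uniformly in $v$. When the edge is kept, $H_u=H_v$. So (2) and the estimate $g(j)=(1+o(1))\hat t^{\,j}$ give
$$
\mathcal C_u-\mathcal C_v=(1+o(1))\lambda qA_v,\qquad \mathcal C_u=(1+o(1))\lambda A_v(q+\alpha B_v).
$$
Therefore
$$
y_v:=1-\mathcal C_v/\mathcal C_u=(1+o(1))\,q/(q+\alpha B_v)>0,
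$$
which is the strict decrease.

Now $\mathcal C_v/\mathcal C_c=\prod_w(1-y_w)$, where $w$ runs over $v$ and its ancestors other than $c$. Thus $y_v\le1-\mathcal C_v/\mathcal C_c\le\sum_wy_w$. The indices $n_w$ are distinct and at least $n_v$. For $n_v\ge(\log d)^2$, it follows that
$$
\frac q2\,e^{-(\mu+\varepsilon)n_v}\le1-\frac{\mathcal C_v}{\mathcal C_c}\le\frac2\alpha\sum_{n\ge n_v}e^{-(\mu-\varepsilon)n}.
$$
Let $\varepsilon$ and $\delta$ tend to $0$. ∎

*Proof of Theorem 2.* Suppose one of the two conditions fails. Along a subsequence, either $k/d\to x\in(\lambda,\infty)$ or $(\log k)/d$ is bounded away from $0$. The allocation is then spread along it, by Theorem 3(a) or by (14), so it is not condensed.

Suppose both conditions hold. By Proposition 1, $\hat t\le t_2+o(1)$. It suffices to show that a uniform random vertex $v_0$ has
$$
\eta_{v_0}(\hat t)=o(k/d). \tag{16}
$$
Indeed, for each $\varepsilon>0$, only $o(d)$ vertices then have $\lambda\eta_v(\hat t)>\varepsilon k/d$. By (12), the others have total share at most $\varepsilon+o(1)$.

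Identify $\mathcal T$ with $\tau_d$, fix $h$, and let $v_1,\dots,v_h$ be the successive ancestors of $v_0$. Deleting the edges of this path splits $\tau_d^{v_h}$ into trees $T_0,\dots,T_h$, with $T_i$ rooted at $v_i$. By (F1) and (F3), $v_h$ exists w.h.p., and these trees converge in law to independent copies of $\tau$.

Write $B_i,D_i,F_i$ for the values at $\hat t$ on $\tau_d^{v_i}$. Conditioning on the edge between $v_i$ and $v_{i+1}$ gives $\eta_{v_i}=qB_i+(D_i/F_i)\eta_{v_{i+1}}$. Hence
$$
\eta_{v_0}\le\sum_{i<h}B_i+\eta_{v_h}\prod_{i<h}\frac{D_i}{F_i}. \tag{17}
$$
For fixed $h$, the sum is $O(1)=o(k/d)$. We bound the two remaining factors.

Let $Z(w)$ count the descendants of $w$ at distance $h$ from it. Given the tree, $\eta_{v_h}/Z(v_h)$ has mean at most $d^{-1}\sum_w\eta_w=k/(\lambda d)$, where we set it to $0$ if $v_h$ does not exist. The limit law of $Z(v_h)$ has mean $h+1$. By Markov's inequality,
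$$
\eta_{v_h}\le h^2(h+1)\,k/(\lambda d)
$$
except with probability at most $2/h+o(1)$.

By (6), $D_0=D(T_0)$ and $D_i=D(T_i)F_{i-1}$. Since $D_i/F_i\le1$ and $F_i\ge1$, the product in (17) is at most $\prod_{i<j}D(T_i)$ for every $j\le h$. It is therefore at most
$$
(1+o(1))\exp\Big(\min_{j\le h}X_j\Big),\qquad X_j=\sum_{i<j}\log D(T_i)\big|_{t=t_2}.
$$

In the limit $d\to\infty$, $X$ is a random walk whose steps are nonconstant and at least $\log\alpha$. They have mean zero by Lemma 2(b). Consider the interval $I=(-4\log h,h^{1/3})$. By optional stopping, the walk first leaves $I$ upward with probability $O(h^{-1/3}\log h)$.

By the Kolmogorov–Rogozin inequality (Petrov, 1975, Chapter III), a sum of $h$ independent copies of a nonconstant variable lies in a given interval of length $l\ge1$ with probability $O(l/\sqrt h)$. So $\mathbb P(X_h\in I)=O(h^{-1/6})$. Hence $\min_{j\le h}X_j\le-4\log h$ with probability tending to one as $h\to\infty$.

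Thus (17) is at most $Ck/(hd)$, outside an event whose probability vanishes as $d\to\infty$ and then $h\to\infty$. This proves (16). ∎
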